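# The Preprocessing Cost of Learning Aggregation Weights for Federated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning combines local models by weighted averaging, and deep unfolding tunes the weights of all $T$ rounds in a preprocessing phase. This paper asks how many exchanges with the clients such a phase needs to approach the best final training loss. We consider least-squares clients in unrestricted dimension, a given initial model, and at most $T$ full-batch local steps. The server receives exact losses, gradients, local updates, and backpropagation products. Suppose that the number of clients is at least $C\log T$ and polylogarithmic in $T$, and that the weights have temporal variance at most $V$, where $T\sqrt V\ge C\log^7T$. Then the worst-case number of exchanges for accuracy $T^{-2}$ is $\exp(\tilde\Theta(T^{1/2}V^{1/4}))$. On the hard instances, the best weights reach loss at most $e^{-T\sqrt V/2}$, but every procedure below the lower bound is left, with high probability, at the order $1/T$ of plain averaging. A superpolynomial lower bound holds already for eight clients when $V\ge1/T$. In contrast, quasi-polynomially many exchanges suffice if all weights are bounded below by a positive constant.

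**Index Terms:** Federated learning, deep unfolding, aggregation weights, query lower bounds

## I. Introduction

In federated learning [1], clients update a shared model on their own data, and a server averages the results. When the clients are heterogeneous, the averaging weights affect the quality of the model obtained after a fixed number $T$ of rounds.

Nakai-Kasai and Wadayama [2] proposed to learn a separate weight for each client and round by deep unfolding. Their preprocessing phase repeatedly runs the federated algorithm and backpropagates through it. They derive a convergence rate of $O(1/\sqrt T)$ when the temporal variance $V$ of the learned weights is $O(1/\sqrt T)$. They also point to a possible tradeoff between the improvement and the preprocessing overhead, and they identify this overhead as an obstacle to larger applications.

It is therefore natural to ask whether a better optimizer, training loss, or search strategy could find nearly optimal weights cheaply. For step sizes on a quadratic objective, little communication is needed: every step-size sequence stays in one Krylov space of dimension $O(T)$. Aggregation weights differ because the Hessians of the clients need not commute.

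This paper quantifies the tradeoff for least-squares clients, in the query model of Section III. The results are as follows.

1. **Lower bound.** With at least $C\log T$ clients and $T\sqrt V\ge C\log^7T$, weights of variance at most $V$ can reduce the final loss from order $1/T$ to $e^{-T\sqrt V/2}$. Yet gaining even a large constant factor over $1/T$ can require $\exp(\tilde\Omega(T^{1/2}V^{1/4}))$ exchanges.
2. **Matching upper bound.** For polylogarithmically many clients, this exponent is optimal up to logarithmic factors. The cost is $\exp(\tilde\Theta(T^{3/8}))$ under the variance condition of [2], and $\exp(\tilde\Theta(\sqrt T))$ without a variance condition.
3. **Few clients.** For $V\ge1/T$, eight clients already force $\exp(T^{1/\log\log T})$ exchanges.
4. **A more effective restriction.** To compete with weights that never fall below a positive constant, $\exp(O(\log^2T))$ exchanges suffice for inverse-polynomial accuracy.

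The lower bounds allow randomization and unlimited computation. They are worst-case statements in high dimension. This is unavoidable, since $d+1$ exchanges reveal an instance of dimension $d$.

## II. Related Work

Lower bounds for federated averaging [4], [5] and for federated optimization under interpolation [6] concern the cost of finding a good *model*. For least squares, that cost is polynomial in the inverse accuracy. We study the cost of finding good *weights*, for which we know of no earlier superpolynomial query lower bound. Weights can also be updated online by hypergradients [3]. Our lower bound covers online rules that use the same information and aggregation step, because their run can be simulated during preprocessing.

Difficulties of particular bilevel methods for data reweighting are analyzed in [7], [8], and learned step sizes for quadratics are studied in [9]. Computational hardness is known for optimizing products of general matrices [10]. Our matrices are positive semidefinite contractions, and our bounds concern information rather than computation.

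The proofs use several known ideas.

- Kopecká and Müller [11] and Kopecká and Paszkiewicz [12], following Paszkiewicz, move a vector to an orthogonal one almost without loss by products of three projections. The words in [12] are at least exponentially long in the inverse error, which is too long here. We obtain short words with the folding idea of Ben-Tal and Nemirovski [13].
- Hiding a correlation between two Gaussian objects is inspired by Forrelation [14] and by lower bounds for matrix sketches [15].
- The upper bound combines the exponential conjugation of Davies [16], which gives estimates of Carne–Varopoulos type [17], with a greedy reduced basis [18].

## III. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes on asymptotic symbols hide powers of $\log T$, and $\log^*$ is the iterated logarithm.

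### B. Federated Averaging

**Assumption 1.** Client $k\in\{1,\dots,K\}$ has the loss
$$f_k(w)=\tfrac12(w-w_k^*)^\top H_k(w-w_k^*),\qquad 0\preceq H_k\preceq I,\quad\|w_k^*\|\le1.$$
The initial model $w^{(0)}\in\mathbb R^d$ is given and has norm at most one. In each round, every client takes $\tau$ full-batch gradient steps with learning rate $1/\tau$.

The objective is $f=\frac1K\sum_kf_k$. A local update maps $w$ to $w-D_k(w-w_k^*)$, where
$$D_k=\phi(H_k),\qquad\phi(x)=1-(1-x/\tau)^\tau.$$
On $[0,1]$, the function $\phi$ is increasing and satisfies $x-x^2/2\le\phi(x)\le x$. Hence $D_k\preceq H_k\preceq2D_k$, and every matrix $0\preceq D\preceq I/2$ is the update matrix of some client.

A *schedule* is a sequence of probability vectors $\Theta^{(0)},\dots,\Theta^{(T-1)}$. It produces the iterates
$$w^{(t+1)}=F_t(w^{(t)}):=w^{(t)}-\sum_k\Theta_k^{(t)}D_k(w^{(t)}-w_k^*).\tag{1}$$
Each $F_t$ is nonexpansive, and $\|w^{(t)}\|\le T+1$.

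For $0<V\le1$, let $\mathcal S(V)$ be the class of schedules with
$$\frac1T\sum_t\Big(\Theta_k^{(t)}-\frac1T\sum_{t'}\Theta_k^{(t')}\Big)^2\le V\qquad\text{for all }k.$$
This is the variance used in [2]. The class $\mathcal S(1)$ contains all schedules. For $0<\alpha\le1/K$, let $\mathcal F(\alpha)$ be the class of schedules whose weights are all at least $\alpha$.

### C. Preprocessing Procedures

In one *exchange*, the server sends any $x\in\mathbb R^d$. Every client returns the exact values of $f_k(x)$, $\nabla f_k(x)$, $H_kx$, $D_kx$, and its local update from $x$.

A *procedure* knows $w^{(0)}$ and the numerical parameters. It makes exchanges adaptively, possibly at random, and outputs a schedule. Its computation is unrestricted. One training step of [2], including backpropagation, takes $O(KT)$ exchanges.

A schedule is *$\epsilon$-optimal for a class* if its loss $f(w^{(T)})$ exceeds the minimum over that class by at most $\epsilon$. It need not belong to the class. A procedure may train on any loss, including the accumulated loss of [2], but it is judged by the returned model $w^{(T)}$.

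## IV. Cost of Learning Aggregation Weights

All theorems below use Assumption 1. Their proofs are given in the Appendix.

### A. Lower Bounds

**Theorem 1.** Let $T\ge C$, $\tau\le T$, $K\ge C\log T$, and $S:=T\sqrt V\ge C\log^7T$. There is a distribution over instances, all with the same $w^{(0)}$ and with $w_1^*=\dots=w_K^*=0$, such that the following hold.

(a) Every instance has a schedule in $\mathcal S(V)$ with $f(w^{(T)})\le e^{-S/2}$.

(b) Every procedure with at most $\exp\big(c\sqrt{S/\log^5T}\big)$ exchanges outputs, with probability at least $0.9$, a schedule with $f(w^{(T)})\ge c/T$.

On these instances, uniform weights give
$$f(w^{(T)})\le\max_{0\le x\le1}x(1-x)^{2T}\le1/T.$$
A procedure within the budget in (b) therefore gains at most a constant factor over no preprocessing at all, with probability at least $0.9$.

**Theorem 2.** Let $T\ge C$, $\tau\le T$, $K\ge8$, and $1/T\le V\le1$. Then the conclusions of Theorem 1 hold with the budget in (b) replaced by $\exp(T^{1/\log\log T})$.

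### B. Upper Bounds

The following procedure maintains a subspace $E$ with orthogonal projection $P_E$. Exchanges at $0$ and at a basis of $E$ determine $f$ and all local updates on $E$. For every schedule, the server can then compute
$$\hat w^{(0)}=w^{(0)},\qquad\hat w^{(t+1)}=P_EF_t(\hat w^{(t)}),\qquad r_t=\|(I-P_E)F_t(\hat w^{(t)})\|$$
without further communication.

**Algorithm 1** (for a class $\mathcal C$ and accuracy $\epsilon$).

1. Set $\rho=\epsilon/(2T^2(T+2))$ and $E=\operatorname{span}\{w^{(0)}\}$. Make exchanges at $0$ and $w^{(0)}$.
2. While some schedule in $\mathcal C$ has $\max_tr_t>T\rho$, run it with the clients. Add to $E$ one of its iterates at distance greater than $\rho$ from $E$, and make an exchange at that iterate.
3. Return a schedule in $\mathcal C$ that minimizes $f(\hat w^{(T)})$.

**Theorem 3.** Let $0<\epsilon\le1$ and $L=\log(2KT/\epsilon)$. In every dimension, Algorithm 1 returns an $\epsilon$-optimal schedule within the following number of exchanges.

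| Class | Exchanges |
|---|---|
| $\mathcal S(1)$ | $\exp\big(CL^{3/2}\sqrt{T+L}\big)$ |
| $\mathcal S(V)$ | $\exp\big(CL^{3/2}\sqrt{KT\sqrt V+L}+CKL\big)$ |
| $\mathcal F(\alpha)$ | $\exp\big(CL^2/\sqrt\alpha\big)$ |

Let $Q$ be the least number of exchanges with which some procedure finds a $T^{-2}$-optimal schedule for $\mathcal S(V)$ on every instance, with probability at least $2/3$. Since $e^{-S/2}+T^{-2}<c/T$ for large $T$, Theorems 1 and 3 give the following.

**Corollary 4.** Under the conditions of Theorem 1, if $K\le\log^{O(1)}T$, then
$$\log Q=\tilde\Theta\big(T^{1/2}V^{1/4}\big).$$
For $V=1$, this remains true for $K\le T^{O(1)}$.

Thus, the condition $V=1/\sqrt T$ of [2] lowers the exponent only from $T^{1/2}$ to $T^{3/8}$.

## V. The Hard Instances

A good schedule will carry one component of the initial model along a secret route and use it to cancel a slowly converging component.

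### A. Routers

Let $n=2^b$ and $\ell=2b+1$, and label the standard basis of $\mathbb R^n$ by $b$-bit strings. For $i\le b$, let $U_i$ flip bit $i$, and let $U_{b+i}$ negate the basis vectors whose bit $i$ is one. Let $U_\ell=-I$. For $\omega\in\{0,1\}^\ell$, define
$$W_\omega=U_\ell^{\omega_\ell}\cdots U_1^{\omega_1}.$$
For uniform $\omega$,
$$\mathbb EW_\omega=0,\qquad\mathbb E[W_\omega xx^\top W_\omega^\top]=\|x\|^2I/n.\tag{2}$$
Indeed, the random signs remove the off-diagonal entries, and the random flips average the diagonal entries. Also, each of $W_\omega e_1$ and $W_\omega^\top e_1$ is a uniformly random signed basis vector.

A *line* is a Euclidean space containing $\ell+1$ mutually orthogonal copies of $\mathbb R^n$. We write $x_{[p]}$ for $x$ placed in copy $p\in\{0,\dots,\ell\}$.

A *router* with speed $\delta$, accuracy $\zeta$, and length $T_0$ is a family of matrices $0\preceq D_k\preceq I/2$ on a line with the following property. For each $\omega$, some product $M_\omega$ of at most $T_0$ factors $I-\sum_k\theta_kD_k$, each with $\theta_k\ge0$ and $\sum_k\theta_k\le\delta$, satisfies
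$$\|M_\omega x_{[0]}-(W_\omega x)_{[\ell]}\|\le\zeta\|x\|\qquad\text{for all }x.\tag{3}$$

**Lemma 5.** Fix $\zeta\in(0,1)$. For all large $\ell$ and all $0<\delta\le1$, there are routers with speed $\delta$ and accuracy $\zeta$ that have

(a) between $4$ and $O(\log\ell)$ matrices and length $O(\delta^{-1}\ell^2\log^5\ell)$;

(b) four matrices and length at most $\delta^{-1}\ell^{C^{\log^*\ell}}$.

The constants here may depend on $\zeta$.

### B. Clients

Let $\beta\le1/6$ be a small absolute constant, chosen in Appendix B. Set
$$\delta=\sqrt V,\qquad\kappa=\beta^2/320,\qquad\mu=1/(4T).$$
Take a router with speed $\delta$, accuracy $\beta$, and $K_0$ matrices, and suppose that
$$n\ge T^8,\qquad T_0\le\kappa T/20,\qquad4\le K_0=O(\log T),\qquad K\ge2K_0.\tag{4}$$

The model space is $\mathcal L_1\oplus\mathcal L_2\oplus\mathcal L_3\oplus\mathbb Ru$, where the $\mathcal L_j$ are copies of the line and $u$ is a unit vector. Write $x_{[j,p]}$ for $x_{[p]}$ in $\mathcal L_j$, and put
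$$s=(e_1)_{[1,0]},\qquad\xi=(e_1)_{[3,\ell]},\qquad\Pi=I-uu^\top,\qquad w^{(0)}=\tfrac12(s-\kappa u).$$

The instance depends on two $n\times n$ matrices $G_1,G_2$. Define
$$\Gamma_1x_{[1,\ell]}=(G_1x)_{[2,0]},\qquad\Gamma_2x_{[2,\ell]}=(G_2^\top x)_{[3,0]},$$
and extend each map by zero on the orthogonal complement of its domain. All clients have $w_k^*=0$. They are of four kinds.

- There are $K_0$ **router clients**. Each update matrix acts as one router matrix on all three lines and vanishes on $u$.
- There are two **bridge clients**, with Hessians $H_i=\beta(3\Pi-\Gamma_i-\Gamma_i^\top)$.
- The **slow clients** have $D_{\rm slow}=\mu(u-\xi)(u-\xi)^\top$.
- The **reset clients** have $D_{\rm reset}=\Pi/2$.

If $\|G_i\|\le3$, then $0\preceq H_i\preceq6\beta I$, so Assumption 1 holds. The last two kinds share the remaining $K-K_0-2$ places as equally as possible, and each has at least $K/10$ members. Therefore
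$$f(w)\ge\tfrac1{20}w^\top(D_{\rm slow}+D_{\rm reset})w\ge\frac\mu{40}\langle u,w\rangle^2.\tag{5}$$

### C. The Hidden Route

For a triple $\boldsymbol\omega$ of strings, let $W_1,W_2,W_3$ be the corresponding matrices. Define
$$\mathcal A_{\boldsymbol\omega}(G)=W_2GW_1e_1e_1^\top W_3,\qquad Z_{\boldsymbol\omega}=\langle G_2,\mathcal A_{\boldsymbol\omega}G_1\rangle_F=e_1^\top W_3G_2^\top W_2G_1W_1e_1.$$
The map $\mathcal A_{\boldsymbol\omega}$ is a partial isometry of rank $n$ on the space of $n\times n$ matrices.

Under the law $\mathbb P_0$, the vector $\sqrt n(G_1,G_2)$ is standard Gaussian. Under $\mathbb P_{\boldsymbol\omega}$, it is centered Gaussian with covariance $I+E_{\boldsymbol\omega}$, where
$$E_{\boldsymbol\omega}=\frac12\begin{pmatrix}0&\mathcal A_{\boldsymbol\omega}^\top\\\mathcal A_{\boldsymbol\omega}&0\end{pmatrix}.$$

The next two lemmas assume (4) and that $T$ and $S=\delta T$ are sufficiently large.

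**Lemma 6.** If $\|G_1\|,\|G_2\|\le3$ and $Z_{\boldsymbol\omega}\ge1/4$ for some $\boldsymbol\omega$, then some schedule in $\mathcal S(V)$ has $f(w^{(T)})\le e^{-S/2}$.

**Lemma 7.** There is an absolute $c_0>0$ such that, under $\mathbb P_0$, with probability $1-o(1)$ as $T\to\infty$, every schedule has $f(w^{(T)})\ge c_0/T$.

**Lemma 8.** Suppose that a test makes at most $r$ adaptive scalar linear measurements of $G_1$ and at most $r$ of $G_2$. Its acceptance probabilities under $\mathbb P_0$ and under the uniform mixture of the $\mathbb P_{\boldsymbol\omega}$ differ by at most $r/(2n^{3/2})$.

## VI. Conclusion

This paper quantified the preprocessing needed to learn aggregation weights for least-squares clients. Round-dependent weights can be far better than uniform weights. However, in the regime of Corollary 4, finding nearly optimal ones costs $\exp(\tilde\Theta(T^{1/2}V^{1/4}))$ exchanges in the worst case. A constant floor on the weights makes the communication quasi-polynomial, whereas the variance condition of [2] does not.

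For a fixed number of clients, a gap remains between Theorems 2 and 3. Algorithm 1 bounds communication and is not computationally efficient. The results also leave open the cost of optimizing the accumulated loss, or the expected loss under isotropic random initialization.

## Appendix

We repeatedly use the fact that approximation errors add along a product of contractions.

### A. Proof of Lemma 5

**Part (a).** We first move one basis vector to another. On $\mathbb R^{m+2}$, use coordinates $(x,y,z_1,\dots,z_m)$, and put $z_0=y$ and $z_{m+1}=0$. For $1\le i\le m+1$, consider the linear forms
$$g_{i,0}=z_i-z_{i-1},\qquad g_{i,1}=z_i+z_{i-1}-2^{1-i}(x+y).$$
Their squared norms are at most $5/2$, so each of the $2(m+1)$ matrices $gg^\top/5$ is at most $I/2$.

For $\sigma\in[0,1]$, let
$$v(\sigma)=(1-\sigma,\sigma,z_1(\sigma),\dots,z_m(\sigma)),\qquad z_i(\sigma)=\operatorname{dist}(\sigma,2^{1-i}\mathbb Z).$$
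With $z_0(\sigma)=\sigma$, these functions satisfy $z_i=\min\{z_{i-1},2^{1-i}-z_{i-1}\}$. If $\sigma\in2^{-m}\mathbb Z$, then also $z_{m+1}(\sigma)=0$. For such $\sigma$ and each $i$, we can thus choose a form $g_i\in\{g_{i,0},g_{i,1}\}$ that vanishes at $v(\sigma)$. Put
$$D_\sigma=\frac1{m+1}\sum_i\frac{g_ig_i^\top}5.$$

Let $w=(x,y,z)$ be orthogonal to $v(\sigma)$, and let $w'=w-(x+y)v(\sigma)$. Then $x'+y'=0$ and $g_i(w')=g_i(w)$. Consequently $|z'_{i-1}|\le|z'_i|+|g_i(w)|$, so every coordinate of $w'$ has magnitude at most $\sum_i|g_i(w)|$. This gives
$$\|w\|^2\le\|w'\|^2\le(m+2)(m+1)\sum_ig_i(w)^2\le5(m+2)^3\,w^\top D_\sigma w.$$
Hence $(I-\delta D_\sigma)^r$ is within $\exp(-r\delta/(5(m+2)^3))$ of the orthogonal projection onto the span of $v(\sigma)$.

The curve $v$ is $\sqrt{m+2}$-Lipschitz, has nonnegative entries, and has norm at least $1/\sqrt2$. The angle between consecutive grid points therefore has cosine at least $1-2(m+2)4^{-m}$. Projecting successively for $\sigma=2^{-m},2\cdot2^{-m},\dots,1$ sends $v(0)$ to within $2(m+2)2^{-m}$ of $v(1)$. These endpoints are the first two basis vectors.

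Choose the least $m$ with $2(m+2)2^{-m}\le\zeta/(2\ell)$. Then $m=O(\log\ell)$ and $2^m=O(\ell\log\ell)$. Taking $r=O(m^4/\delta)$ moves $v(0)$ to within $\zeta/\ell$ of $v(1)$ with $O(\delta^{-1}\ell\log^5\ell)$ factors.

Now tensor this construction with $\mathbb R^n$. For each $p\in\{1,\dots,\ell\}$ and $h\in\{0,1\}$, embed it isometrically in the line. The first block is embedded by $x\mapsto x_{[p-1]}$, the second by $y\mapsto(U_p^hy)_{[p]}$, and the other blocks into new coordinates.

For fixed $h$ and fixed parity of $p$, these images are mutually orthogonal. Summing the corresponding matrices over such $p$ gives $8(m+1)$ matrices in total, each at most $I/2$. Performing the moves for $p=1,\dots,\ell$ with $h=\omega_p$ proves (3).

**Part (b).** A *program of size $N$* is a product of at most $N$ factors $e^{-tD}$, where $0\le t\le1$ and $D$ is a convex combination of the available matrices. The proof of (a) also works with $e^{-D_\sigma}$ in place of $I-\delta D_\sigma$. It gives programs of size $\ell^{O(1)}$ and accuracy $\zeta/2$ that use $O(\log\ell)$ matrices.

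We next reduce the number of matrices. Let $0\preceq D'_1,\dots,D'_{K'}\preceq I/2$ act on a space $\mathcal H$, where $K'>4$. Let $r\ge2$ be least with $\binom{2r}r\ge K'$, and assign distinct $r$-element sets $S_j\subset\{1,\dots,2r\}$ to these matrices.

For each $j$, adjoin variables $a_{j,1},\dots,a_{j,r-1}\in\mathcal H$ to $x\in\mathcal H$. For a parameter $0<\nu\le1$, put
$$a_{j,0}=\nu(D'_j)^{1/2}x,\qquad a_{j,r}=0.$$
Assign the $r$ links $\|a_{j,i}-a_{j,i-1}\|^2$ of chain $j$ bijectively to the elements of $S_j$. The quadratic form of the new matrix $D_k$ is the sum of the links assigned to $k$, divided by $4K'$. Then $0\preceq D_k\preceq I/2$.

Let $\bar D_j$ be the average of $D_k$ over $k\in S_j$, and let $\iota$ be the inclusion of $\mathcal H$. Define a linear extension $J_jx$ of $x$ as follows.

- On chain $j$, set $a_{j,i}=(1-i/r)a_{j,0}$.
- Every other chain $j'$ has a link assigned outside $S_j$. Set its variables to $a_{j',0}$ before that link and to zero after it.

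Differentiating the quadratic form gives
$$\bar D_jJ_j=\gamma\,\iota D'_j,\qquad\gamma=\frac{\nu^2}{4K'r^2},\qquad\|J_j-\iota\|\le\nu':=\nu\sqrt{K'r}.$$
Thus $\|\gamma^{-1}\bar D_jJ_j-J_jD'_j\|\le\nu'$. By Duhamel's formula, for $0\le t\le1$,
$$\|e^{-t\bar D_j/\gamma}\iota-\iota e^{-tD'_j}\|\le3\nu'.\tag{6}$$

By the Lie–Trotter bound, $e^{-t\sum_j\theta_jD'_j}$ is within $1/k$ of $\big(\prod_je^{-t\theta_jD'_j/k}\big)^k$. For programs of size $N$, choose $k=2N\ell$ and $\nu'=1/(6NkK'\ell)$, and apply (6) to each resulting factor. The program is then simulated on $\mathcal H$, within error $1/\ell$, by a program of size $(2NK'\ell)^{O(1)}$ in the $2r$ new matrices.

We have $2r<K'$ and $2r\le2\lceil\log_2K'\rceil$. Hence $O(\log^*\ell)$ reductions leave four matrices and programs of size $N\le\ell^{C^{\log^*\ell}}$.

Finally, replace every $e^{-tD}$ by $(I-tD/k)^k$ with $k=\lceil N\ell/\delta\rceil$. This adds error at most $1/\ell$ and gives at most $2N^2\ell/\delta$ admissible factors. The total error is $\zeta/2+O(\ell^{-1}\log^*\ell)\le\zeta$. ∎

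### B. Proof of Lemma 6

Write $y=2w$, so that $y^{(0)}=s-\kappa u$ and $\|y^{(t)}\|\le2$. The schedule has three stages and a parameter $\lambda\in[0,1]$. Any weight not assigned below goes to one fixed slow client.

*Stage 1: transport.* Run the router for $W_1$, then bridge 1, the router for $W_2$, bridge 2, and the router for $W_3$. Each bridge receives weight $\lambda/r$ for $r=\lceil1/\delta\rceil$ rounds. This stage takes at most $3T_0+2r\le\kappa T/4$ rounds.

Omitting the slow client during this stage changes $y$ by at most $2\cdot2\mu\cdot\kappa T/4=\kappa/4$. We first compute with this omission. The $u$-coordinate then stays at $-\kappa$. Let $z_\lambda$ be the $\xi$-coordinate at the end of the stage. Clearly $z_0=0$.

For $\lambda=1$, bridge $i$ applies the matrix $I-H_i+O(\beta^2)$. Its block from $\mathcal L_i$ to $\mathcal L_{i+1}$ is $\beta\Gamma_i+O(\beta^2)$. The routers preserve each line, so the component that reaches $\mathcal L_3$ must pass through both blocks. By (3),
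$$z_1=\beta^2Z_{\boldsymbol\omega}+O(\beta^3),$$
with an absolute implied constant. Fix $\beta$ small enough that $z_1\ge\beta^2/8=40\kappa$.

*Stage 2: cancellation.* Give all weight to the slow client for $\lceil T/4\rceil$ rounds. The $u$-coordinate becomes $-(1-p)\kappa+pz_\lambda$, where
$$p=\tfrac12\big(1-(1-2\mu)^{\lceil T/4\rceil}\big)\in[1/20,1/2].$$
Restoring the omitted terms, the true $u$-coordinate is at most $-\kappa/4$ for $\lambda=0$ and at least $3\kappa/4$ for $\lambda=1$.

*Stage 3: reset.* For the remaining rounds, of which there are at least $T/2$, give weight $\delta$ to a reset client. The update matrix is
$$D_*=\delta\Pi/2+(1-\delta)D_{\rm slow}.$$
Its smallest eigenvalue is at most $u^\top D_*u\le\mu$. Since $D_*\succeq\delta\Pi/2$, all other eigenvalues are at least $\delta/2$. Its bottom unit eigenvector $\hat u$ satisfies $\|\Pi\hat u\|^2\le2\mu/\delta=1/(2S)$, so with a suitable sign, $\|\hat u-u\|\le S^{-1/2}$.

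For large $S$, the value of $\langle\hat u,y\rangle$ at the start of Stage 3 therefore has opposite signs for $\lambda=0$ and $\lambda=1$. By continuity it vanishes for some $\lambda$. For this choice,
$$\|w^{(T)}\|\le(1-\delta/2)^{T/2}\le e^{-S/4},$$
and hence $f(w^{(T)})\le e^{-S/2}$. Each client's weight stays in an interval of length $\delta$, so its variance is at most $V$. ∎

### C. Proof of Lemma 7

We use two standard facts for independent $N(0,1/n)$ entries [19]. An $n\times n$ matrix of such entries has norm greater than $3$ with probability at most $e^{-n/2}$. A function of the entries that is $\Lambda$-Lipschitz in Euclidean norm deviates from its mean by more than $x$ with probability at most $2e^{-nx^2/(2\Lambda^2)}$.

Replace each $G_i$ by its Frobenius projection onto $\{G:\|G\|\le3\}$. This map is odd and $1$-Lipschitz, and it changes the instance with probability at most $2e^{-n/2}$.

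For a schedule $\Theta$, write $w^{(T)}=M_\Theta w^{(0)}$ and $g_\Theta=\langle u,M_\Theta s\rangle$. Since $\|D_ku\|\le2\mu$ for every client,
$$\langle u,M_\Theta u\rangle\ge1-2\mu T=1/2.$$

Replacing $G_1$ by $-G_1$ conjugates all client matrices by the reflection that negates $\mathcal L_1$. This reflection negates $s$ and fixes $u$. Thus $g_\Theta$ changes sign, and $\mathbb Eg_\Theta=0$.

Telescoping $(I-H/\tau)^\tau$ shows that $H\mapsto\phi(H)$ is $1$-Lipschitz in operator norm on $0\preceq H\preceq I$. Hence $g_\Theta$ is $T$-Lipschitz in $(G_1,G_2)$, and
$$\mathbb P_0(|g_\Theta|>\kappa/8)\le2\exp\big(-n\kappa^2/(128T^2)\big).$$

Merge identical clients, which leaves $K_0+4=O(\log T)$ of them. The function $g_\Theta$ is $1$-Lipschitz in the metric $\sum_t\|\Theta^{(t)}-\Theta'^{(t)}\|_1$. The schedules have a $\kappa/8$-net of size $\exp(O(T\log^2T))$ in this metric.

Since $n\ge T^8$, a union bound gives $\sup_\Theta|g_\Theta|\le\kappa/4$ with probability $1-o(1)$. On this event,
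$$2\langle u,w^{(T)}\rangle=g_\Theta-\kappa\langle u,M_\Theta u\rangle\le-\kappa/4$$
for every schedule. The claim follows from (5). ∎

### D. Proof of Lemma 8

Fix the random seed of the test. By orthogonalizing and padding, we may assume that it makes exactly $r$ orthonormal measurements of each $\sqrt nG_i$. Its transcript determines the projection $\mathcal P=\mathcal P_1\oplus\mathcal P_2$ onto the measured directions and the vector $z=\mathcal P\sqrt n(G_1,G_2)$.

Each direction is determined by the earlier answers. The transcript density is the product of the successive conditional densities, so it equals the Gaussian density obtained by treating the realized directions as fixed.

Let $F=\mathcal PE_{\boldsymbol\omega}\mathcal P$, restricted to the range of $\mathcal P$. Then $\operatorname{tr}F=0$ and $\|F\|\le1/2$. Therefore $\log\det(I+F)\le0$ and $(I+F)^{-1}-I\preceq-F+2F^2$. The transcript densities satisfy
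$$\log\frac{p_0}{p_{\boldsymbol\omega}}=\tfrac12\log\det(I+F)+\tfrac12z^\top\big((I+F)^{-1}-I\big)z\le-\tfrac12z^\top Fz+\|Fz\|^2.\tag{7}$$

For fixed matrices $X,Y$, equation (2) and the remark after it give
$$\mathbb E_{\boldsymbol\omega}\mathcal A_{\boldsymbol\omega}=0,\qquad\mathbb E_{\boldsymbol\omega}\langle Y,\mathcal A_{\boldsymbol\omega}X\rangle_F^2=\mathbb E_{\boldsymbol\omega}\langle YW_3^\top e_1,W_2XW_1e_1\rangle^2=\frac{\|X\|_F^2\|Y\|_F^2}{n^3}.$$
For a fixed transcript, the right-hand side of (7) thus has average $r\|z\|^2/(4n^3)$ over $\boldsymbol\omega$.

Under $\mathbb P_0$, the answers are independent standard Gaussians, so $\mathbb E\|z\|^2=2r$. Consequently,
$$\mathbb E_{\boldsymbol\omega}\operatorname{KL}(p_0\|p_{\boldsymbol\omega})\le\frac{r^2}{2n^3}.$$
Pinsker's inequality and Jensen's inequality finish the proof. ∎

### E. Proofs of Theorems 1 and 2

Assume (4). Draw $\boldsymbol\omega$ uniformly and then draw $(G_1,G_2)$ from $\mathbb P_{\boldsymbol\omega}$. Each $G_i$ has independent $N(0,1/n)$ entries. The variable $Z_{\boldsymbol\omega}$ is an average of $n$ independent products of standard Gaussians with correlation $1/2$. Hence the event
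$$\|G_1\|\le3,\qquad\|G_2\|\le3,\qquad Z_{\boldsymbol\omega}\ge1/4$$
has probability $1-o(1)$. The hard distribution is obtained by conditioning on this event. Lemma 6 gives conclusion (a).

Consider a procedure with $q\le n^{1/4}$ exchanges. Form a test that runs the procedure, evaluates its schedule with $T+1$ further exchanges, and accepts if $f(w^{(T)})<c_0/T$. If some $\|G_i\|>3$, the same formulas define the answers. In that case we stop the procedure after $q$ exchanges and use any schedule if it has not produced one.

Only the bridge clients depend on $G_1,G_2$. An exchange requires $\tau$ products with each $H_i$, and hence at most $2\tau n$ scalar measurements of each $G_i$. By Lemma 8, the acceptance probabilities under $\mathbb P_0$ and the mixture differ by at most
$$\tau(q+T+1)/\sqrt n\le3n^{-1/8}.$$
By Lemma 7, the acceptance probability under $\mathbb P_0$ is $o(1)$. It is therefore $o(1)$ under the mixture and under the hard distribution. This gives conclusion (b) with budget $n^{1/4}=2^{b/4}$.

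It remains to satisfy (4).

For Theorem 1, use Lemma 5(a) with $b=\lfloor c\sqrt{S/\log^5T}\rfloor$. A small $c$ ensures $T_0\le\kappa T/20$. The conditions $S\ge C\log^7T$ and $K\ge C\log T$ ensure $n\ge T^8$ and $K\ge2K_0$.

For Theorem 2, use Lemma 5(b) with $b=\lceil6T^{1/\log\log T}\rceil$. Since $C^{\log^*T}=o(\log\log T)$ and $\delta^{-1}\le\sqrt T$, we have $T_0\le T^{1/2+o(1)}$. Thus (4) holds for large $T$, and $2^{b/4}\ge\exp(T^{1/\log\log T})$. ∎

### F. Proof of Theorem 3

Put $\Lambda=T+1$ and $D(\theta)=\sum_k\theta_kD_k$. Note that $\log(\Lambda/\rho)=O(L)$. We first show that all reachable models lie near one subspace.

**Lemma 9.** Fix an instance.

(a) For a probability vector $\theta$ and $B\ge0$, there is a subspace of dimension $\exp(O(L^{3/2}\sqrt{B+L}))$ within distance $\rho/2$ of every iterate of every schedule with $\sum_t\|D(\Theta^{(t)})-D(\theta)\|\le B$.

(b) There is such a subspace of dimension $\exp(O(L^2/\sqrt\alpha))$ for the schedules in $\mathcal F(\alpha)$.

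*Proof.* In (b), take $\theta$ uniform. Let $J=\lceil4\Lambda^2/\rho\rceil$, and obtain $\tilde D$ from $D(\theta)$ by rounding its eigenvalues up to multiples of $1/J$. Put
$$\Delta_t=D(\Theta^{(t)})-D(\theta),\qquad\tilde D_t=\tilde D+\Delta_t.$$
Then $0\preceq\tilde D_t\preceq\frac54I$ and $\|\Delta_t\|\le1$. Starting from $w^{(0)}$, define
$$\tilde w^{(t+1)}=(I-\tilde D_t)\tilde w^{(t)}+\sum_k\Theta_k^{(t)}D_kw_k^*.$$
Comparison with (1) gives $\|\tilde w^{(t)}-w^{(t)}\|\le T\Lambda/J\le\rho/4$.

Let $\mathcal V_0$ be the smallest $\tilde D$-invariant subspace containing $w^{(0)}$ and all $D_kw_k^*$. Let $\mathcal V_{j+1}$ be the smallest $\tilde D$-invariant subspace containing $\mathcal V_j$ and all $(D_k-D(\theta))\mathcal V_j$. These subspaces do not depend on the schedule. Since $\tilde D$ has at most $J+1$ distinct eigenvalues,
$$\dim\mathcal V_j\le\big((J+1)(K+1)\big)^{j+1}=e^{O((j+1)L)}.\tag{8}$$

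Work on the invariant space $\bigcup_j\mathcal V_j$. Let $P_j$ project onto $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, where $\mathcal V_{-1}=\{0\}$, and put $\mathcal N=\sum_jjP_j$. By symmetry of the matrices, $\tilde D$ commutes with every $P_j$, and $\Delta_t$ is block tridiagonal. The matrix
$$R=\sum_jP_{j+1}\tilde D_tP_j=\sum_jP_{j+1}\Delta_tP_j$$
has norm at most $\|\Delta_t\|$. For $0<a\le1$,
$$A_t:=e^{a\mathcal N}(I-\tilde D_t)e^{-a\mathcal N}=I-\tilde D_t-Y,\qquad Y=(e^a-1)R+(e^{-a}-1)R^\top.$$

Write $\mathcal E=x^\top\tilde D_tx$. We have $x^\top Yx=2(\cosh a-1)x^\top Rx$ and
$$\|\tilde D_tx+Yx\|^2\le\tfrac65\|\tilde D_tx\|^2+6\|Yx\|^2\le\tfrac32\mathcal E+6\|Yx\|^2.$$
Expanding $\|A_tx\|^2$ therefore gives
$$\|A_tx\|^2\le\|x\|^2-\tfrac12\mathcal E+Ca^2\big(|x^\top Rx|+\|Rx\|^2+\|R^\top x\|^2\big).\tag{9}$$

For (a), the sum in parentheses is at most $3\|\Delta_t\|\|x\|^2$. Thus $\|A_t\|\le\exp(Ca^2\|\Delta_t\|)$. The initial model and the additive terms lie in $\mathcal V_0$ and have norm at most one, so
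$$\operatorname{dist}(\tilde w^{(t)},\mathcal V_j)\le e^{-aj}\|e^{a\mathcal N}\tilde w^{(t)}\|\le\Lambda e^{Ca^2B-aj}.$$
For $a=\sqrt{L/(B+L)}$, this is at most $\rho/4$ for some $j=O(\sqrt{L(B+L)})$. Now apply (8).

For (b), we have $\alpha KD(\theta)\preceq D(\Theta^{(t)})\preceq KD(\theta)$. Since $\tilde D\succeq D(\theta)$ and $\alpha K\le1$, it follows that $\alpha K\tilde D\preceq\tilde D_t\preceq K\tilde D$. Hence
$$\mathcal E':=\sum_j(P_jx)^\top\tilde D_t(P_jx)\le Kx^\top\tilde Dx\le\mathcal E/\alpha.$$
The Cauchy–Schwarz inequality for the form $\tilde D_t$ gives $|x^\top Rx|\le\mathcal E'$. Moreover, both $\|Rx\|^2$ and $\|R^\top x\|^2$ are at most $\sum_j\|\tilde D_tP_jx\|^2\le\frac54\mathcal E'$.

By (9), $\|A_t\|\le1$ for $a=c\sqrt\alpha$. The distance to $\mathcal V_j$ is then at most $\Lambda e^{-aj}$, and $j=O(L/\sqrt\alpha)$ suffices. ∎

For $\mathcal S(1)$, apply Lemma 9(a) with any $\theta$ and $B=T$. For $\mathcal F(\alpha)$, apply Lemma 9(b).

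For $\mathcal S(V)$, take an $\ell_1$-net of the simplex with radius $1/T$ and at most $(KT+1)^K$ points. If $\theta$ is nearest to the time average of a schedule, the Cauchy–Schwarz inequality gives
$$\sum_t\|\Theta^{(t)}-\theta\|_1\le KT\sqrt V+1.$$
Apply Lemma 9(a) at every net point and add the resulting subspaces.

In each case, all iterates lie within $\rho/2$ of a subspace whose dimension $N\ge1$ obeys the bound in the table. The algorithm need not know this subspace.

*Step 2 is well defined.* Suppose that all true iterates of a schedule lie within $\rho$ of $E$. Nonexpansiveness gives $\|\hat w^{(t)}-w^{(t)}\|\le t\rho$, and hence $r_t\le(t+1)\rho\le T\rho$. A schedule selected in Step 2 therefore has an iterate farther than $\rho$ from $E$.

*The loop terminates.* Suppose that it adds $M>N$ vectors. Each is farther than $\rho$ from the span of the earlier ones, so their Gram determinant exceeds $\rho^{2M}$.

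The $N$ largest eigenvalues of the Gram matrix sum to at most $M\Lambda^2$. By the Eckart–Young theorem, the others sum to at most $M\rho^2/4$. The arithmetic–geometric mean inequality gives
$$\rho^{2M}<\Big(\frac{M\Lambda^2}N\Big)^N\Big(\frac{M\rho^2/4}{M-N}\Big)^{M-N}\le2^M\Lambda^{2N}(\rho/2)^{2(M-N)}.$$
Thus $M<2N\log_2(2\Lambda/\rho)$. The total number of exchanges is $O(TNL)$, which has the claimed form.

*The output is $\epsilon$-optimal.* At termination, every schedule in the class satisfies
$$\|\hat w^{(T)}-w^{(T)}\|\le\sum_tr_t\le T^2\rho.$$
Both vectors lie in the ball of radius $T+1$, on which $f$ is $(T+2)$-Lipschitz. The computed loss is therefore within $\epsilon/2$ of the true loss for every schedule in the class, so its minimizer is $\epsilon$-optimal. ∎
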